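\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\Priv}{\mathrm{Priv}}
\newcommand{\tbar}{\bar t_{\mathrm{mix}}^{(KL)}}

\title{Average mixing times from typical pinnings, and the Metropolis chain for random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\pi$-weighted Kullback--Leibler mixing time measures how fast a Markov chain forgets a starting state drawn from its stationary law $\pi$. For lazy chains on subsets of a product space, we bound it using couplings and paths that need only exist for typical pinnings. Neither a spectral gap nor irreducibility is required. We apply this to random $k$-SAT on $n$ variables, $k\geq3$. For every $\eta>0$ there is $c>0$ such that, at clause densities up to $c2^k/k^2$, with high probability the single-site Metropolis chain has $\pi$-weighted mixing time $O(n^{1+\eta})$ at any fixed accuracy. The bound is uniform over all temperatures, including zero, and over all choices of the signs of the literals. The density is within a factor $O(k\ln k)$ of the one at which the solution space is known to shatter. In the same range, all but an exponentially small fraction of the solutions are connected by single flips, and a solution can be sampled to fixed accuracy with $O(n^{2+\eta})$ Metropolis steps. The average over starting states cannot be dropped: for large $k$, some choices of signs make the worst-case mixing time infinite.
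\end{abstract}

\section{Introduction}

Can one prove that a Markov chain mixes quickly from most states without controlling it from all of them? \citet{WC} introduced information divergences between transition matrices that make this question precise. We develop a method that answers it, and use the method on the Metropolis chain of a random constraint satisfaction problem.

We first recall the quantities involved. Let $P$ be a transition matrix on a finite set $\mathcal X$ with stationary law $\pi$, and let $\Pi$ be the matrix whose rows all equal $\pi$. Set
\[
D_{KL}(P^t\|\Pi)=\sum_{x,y}\pi(x)P^t(x,y)\ln\frac{P^t(x,y)}{\pi(y)},
\]
and let $\tbar(\varepsilon,P)$ be the first time at which this falls below $\varepsilon$. Wang and Choi bound such $\pi$-weighted mixing times through the spectral gap. They also show that these times are comparable to the worst-case ones when $\varepsilon$ is below a power of $\min_x\pi(x)$. At fixed $\varepsilon$, however, an average mixing time should not be affected by rare traps, whereas the spectral gap is.

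Our first result is \textbf{a contraction inequality that uses only typical pinnings}. A pinning fixes some coordinates of a state. The ergodicity coefficient of Wang and Choi is a supremum over all pairs of transition matrices, and they show that it equals the classical worst-case coefficient. We restrict instead to pairs $(M,\Pi)$ with $\pi M=\pi$, and we allow an additive error.

\begin{theorem}[Informal version of Theorem \ref{thm:general}]
Let $P$ be a lazy chain on a subset of $[q]^n$. Suppose that for each $i$, with the first $i-1$ coordinates drawn from $\pi$, coordinate $i$ can be forgotten by moving along a path of $P$. Suppose that these paths have congestion $\rho$ and fail with total probability $\delta$. Then, with $\Lambda=2+\ln(nq/\delta)$,
\[
D_{KL}(P^t\|\Pi)\leq n\ln q\cdot e^{-t/(6\Lambda\rho)}+3\Lambda\delta .
\]
\end{theorem}

Our main result is \textbf{almost linear average mixing for random $k$-SAT}. Take $m=\lfloor rn\rfloor$ clauses, each on an independent uniform $k$-subset of $n$ Boolean variables. Let $P_\beta$ be the lazy single-site Metropolis chain at inverse temperature $\beta$, where the energy is the number of violated clauses. At $\beta=\infty$ this is a walk on the satisfying assignments. Throughout, $k$ and $r$ are fixed as $n\to\infty$.

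\begin{theorem}\label{thm:main}
For every $\eta>0$ there is $c>0$ with the following property. Let $k\geq3$ and $r\leq c2^k/k^2$. With probability tending to one, the following hold for every choice of the signs of the literals.
\begin{enumerate}[label=(\roman*).]
\item For all $\beta\in[0,\infty]$ and all $\varepsilon\in[e^{-cn/k^2},1/2]$,
\[
\tbar(\varepsilon,P_\beta)\leq n\,(n/\varepsilon)^{\eta}.
\]
\item A fraction at least $1-e^{-cn/k^2}$ of the solutions lie in one class connected by single flips.
\item For each fixed $\varepsilon>0$, one can sample within total variation distance $\varepsilon$ of the uniform law on solutions by using $O(n^{2+\eta})$ Metropolis steps. No initial solution is needed.
\end{enumerate}
\end{theorem}

Independent uniform signs give the usual random $k$-SAT model. For that model, \citet{KMRSZ} predict that the uniform measure on solutions is carried by a single cluster up to density $(1+o_k(1))2^k\ln k/k$. \citet{ACO} proved that the solutions shatter above this density, which makes $\tbar(1/2,P_\infty)$ infinite. Theorem \ref{thm:main} establishes the unclustered side of this picture, together with its dynamical form, up to a factor $O(k\ln k)$ in the density. Our constant $c$ is very small, so the result is of interest for large $k$.

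Earlier algorithms for counting and sampling reached densities $2^{\gamma k}$ with $\gamma\leq1/3$ \citep{GGGY,HWY,CGG}. \citet{CGG} also found a giant component of solutions under moves of $O(\log n)$ variables, up to density $2^{0.227k}$. The closest work is that of \citet{CLWYY}. They count and sample in polynomial time up to density $2^k/\mathrm{poly}(k)$, using a recursive coupling and linear programming rather than a Markov chain. For monotone formulas on random regular hypergraphs, \citet{HSZ} prove rapid mixing at comparable densities. With random signs, we know of no earlier polynomial mixing bound for the single-site walk on solutions at densities exponential in $k$, even from a typical start.

The method draws on several known ideas. Revealing one coordinate at a time is the martingale method of \citet{LY}, and congestion bounds go back to \citet{DS} and \citet{Sin}. Spectral and coupling independence \citep{ALO,CLV,CZ} impose conditions on every pinning. Typical localizations were used to prove weak Poincar\'e inequalities by \citet{EEGP} and \citet{HMRW}. Exchanging a region between two independent samples is due to \citet{vdB}, and our counting of nearly violated clauses resembles the witness argument of \citet{CLWYY}. For mixing from a stationary start in other settings, see \citet{EMPS}, \citet{LMW} and \citet{OAI}.

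Section \ref{sec:def} contains the definitions and Section \ref{sec:general} proves the contraction inequality. Section \ref{sec:sat} treats $k$-SAT: we study the formula in Section \ref{sec:sparse}, build the couplings in Section \ref{sec:swap}, turn them into paths in Section \ref{sec:paths}, and prove Theorem \ref{thm:main} in Section \ref{sec:final}.

\section{Basic definitions}\label{sec:def}

Let $\mathcal X\subseteq[q]^n$ with $n,q\geq2$, and let $\pi$ be a positive probability distribution on $\mathcal X$. A transition matrix $P$ is \emph{lazy} if $P(x,x)\geq1/2$ for all $x$. For probability vectors $\mu,\nu$, we write $\widetilde D_{KL}(\mu\|\nu)$ for the relative entropy and $h^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. We write $x_{<i}=(x_1,\dots,x_{i-1})$, and similarly $x_{\leq i}$.

If $\pi M=\pi$ and $(U,X)$ has the edge measure $\pi(u)M(u,x)$, then $D_{KL}(M\|\Pi)$ is the mutual information $I(U;X)$. In particular, $D_{KL}(P^t\|\Pi)$ is non-increasing in $t$. It dominates the $\pi$-weighted R\'enyi divergences of order less than one. By Pinsker's inequality it also dominates $2\,\mathrm{TV}^2(P^t,\Pi)$, where $\mathrm{TV}(P^t,\Pi)=\sum_x\pi(x)\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}$.

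\begin{definition}[Forgetting a coordinate]
A pair $(X,X')$ of random states \emph{forgets coordinate $i$} if $X\sim\pi$ and the conditional law of $X'$ given $X_{\leq i}$ is $\pi(\,\cdot\mid X_{<i})$.
\end{definition}

\begin{definition}[Routing]\label{def:routing}
Let $\rho\geq1$ and $\delta\in(0,1]$. A \emph{routing of $P$ with congestion $\rho$ and defect $\delta$} consists, for each $i\in[n]$, of a pair $(X,X')$ that forgets coordinate $i$, an event $E_i$, and on $E_i$ a random path $\Gamma_i$ from $X$ to $X'$. We require
\[
\sum_i\Prob(E_i^c)\leq\delta,\qquad
\sum_i\E\big[\one_{E_i}|\Gamma_i|\,N_i(z,z')\big]\leq\rho\,\pi(z)P(z,z')\quad(z\neq z'),
\]
where $|\Gamma_i|$ is the length of the path and $N_i(z,z')$ counts its steps from $z$ to $z'$.
\end{definition}

We turn to formulas. A \emph{formula} is a list of clauses over the variables $[n]$, each a disjunction of literals on $k\geq 3$ distinct variables. For $x\in\{0,1\}^n$, let $H(x)$ be the number of violated clauses and let $x^u$ be $x$ with variable $u$ flipped.

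\begin{definition}[Metropolis chain]
For $\beta\in[0,\infty]$, let $\pi(x)=e^{-\beta H(x)}/Z_\beta$. At $\beta=\infty$ this is the uniform law on the solutions, and $\mathcal X$ is the set of solutions. The chain $P_\beta$ moves by single flips, with
\[
\pi(x)P_\beta(x,x^u)=\frac1{2n}\min\{\pi(x),\pi(x^u)\},
\]
and otherwise stays put.
\end{definition}

For a set $T$ of clauses, let $\vbl(T)$ be the set of its variables. We call $T$ \emph{connected} if it is connected when clauses sharing a variable are declared adjacent. A variable is \emph{private} in $T$ if it occurs in exactly one clause of $T$. Let $\Priv(T)$ be the set of private variables, and put
\[
\omega(T)=2^{-|\Priv(T)|}.
\]
We say that a private variable is \emph{false under $x$} if its unique literal in $T$ is false under $x$.

\begin{definition}[Sparse formulas]
Let $n\geq k^2$ and $L=\lceil n/k^2\rceil$. A formula is \emph{$K$-sparse} if every non-empty set of at most $L$ clauses has a private variable, and
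\begin{equation}\label{eq:sparse}
\sum_{T\text{ connected},\ 1\leq|T|\leq L}K^{|T|}\omega(T)\leq L .
\end{equation}
\end{definition}

Sparsity does not depend on the signs, and it is inherited by subformulas. Note that $L\leq 2n/k^2$, so $kL\leq n$.

\section{Contraction of $D_{KL}(M\|\Pi)$ for stationary $M$}\label{sec:general}

In this section $P$ is lazy and $\pi P=\pi M=\pi$. Let $(U,X)$ have the edge measure of $M$, and let $\kappa_x$ be the law of $U$ given $X=x$. Define
\[
\mathcal E(M)=\sum_{z,z'}\pi(z)P(z,z')\,h^2(\kappa_z,\kappa_{z'}).
\]
We show that $\mathcal E(M)$ controls the information that is present (Proposition \ref{prop:upper}), and that one step of $P$ loses an amount of information of order at least $\mathcal E(M)$ (Proposition \ref{prop:loss}).

We use two standard comparisons. One is $h^2\leq\widetilde D_{KL}$. The other is
\begin{equation}\label{eq:BM}
\widetilde D_{KL}(\mu\|\nu)\leq\big(2+\ln(1/p)\big)h^2(\mu,\nu)\quad\text{if }p\mu\leq\nu ,
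\end{equation}
which follows from $x\ln x-x+1\leq(2+\max\{\ln x,0\})(\sqrt x-1)^2$; see \citet{BM}.

\begin{proposition}[Information is controlled by local terms]\label{prop:upper}
If $P$ has a routing with congestion $\rho$ and defect $\delta$, then
\[
D_{KL}(M\|\Pi)\leq\Lambda\big(\rho\,\mathcal E(M)+3\delta\big),\qquad \Lambda=2+\ln(nq/\delta).
\]
\end{proposition}
\begin{proof}
Put $A_i=\E[\kappa_X\mid X_{\leq i}]$ and $B_i=\E[\kappa_X\mid X_{<i}]$. The chain rule gives
\[
D_{KL}(M\|\Pi)=\sum_iI(U;X_i\mid X_{<i})=\sum_i\E\widetilde D_{KL}(A_i\|B_i).
\]
Let $p_i=\pi(X_i\mid X_{<i})$, so that $p_iA_i\leq B_i$, and let $\tau=\delta/(nq)\leq1/4$.

On $\{p_i<\tau\}$ we use $\widetilde D_{KL}(A_i\|B_i)\leq\ln(1/p_i)$. Since $p\ln(1/p)$ increases on $(0,\tau]$, these events contribute at most $nq\tau\ln(1/\tau)\leq\Lambda\delta$ in total.

On $\{p_i\geq\tau\}$ we use \eqref{eq:BM}. If $(X,X')$ forgets coordinate $i$, then $B_i=\E[\kappa_{X'}\mid X_{\leq i}]$. By joint convexity of $h^2$, the contribution of $i$ is at most $\Lambda\,\E h^2(\kappa_X,\kappa_{X'})$. On $E_i^c$ we have $h^2\leq2$. On $E_i$, the triangle and Cauchy--Schwarz inequalities give
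\[
h^2(\kappa_X,\kappa_{X'})\leq|\Gamma_i|\sum_{z\neq z'}N_i(z,z')h^2(\kappa_z,\kappa_{z'}).
\]
The sum over $i$ is therefore at most $\Lambda(\rho\,\mathcal E(M)+2\delta)$.
\end{proof}

\begin{proposition}[Information lost in one step]\label{prop:loss}
We have
\[
D_{KL}(M\|\Pi)-D_{KL}(MP\|\Pi)\geq\mathcal E(M)/6.
\]
\end{proposition}
\begin{proof}
Let $X^+$ be one step of $P$ from $X$, and put $\bar\kappa_y=\E[\kappa_X\mid X^+=y]$. The left side equals
\[
I(U;X\mid X^+)=\E\widetilde D_{KL}(\kappa_X\|\bar\kappa_{X^+})\geq\E h^2(\kappa_X,\bar\kappa_{X^+})=:J.
\]
Laziness gives $\Prob(X=X^+=y)\geq\pi(y)/2$, so $\E h^2(\kappa_{X^+},\bar\kappa_{X^+})\leq2J$. Hence $\mathcal E(M)=\E h^2(\kappa_X,\kappa_{X^+})\leq2J+4J$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $P$ be lazy and $\pi$-stationary, with a routing of congestion $\rho$ and defect $\delta$. Let $\Lambda=2+\ln(nq/\delta)$. Then every $\pi$-stationary $M$ satisfies
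\[
D_{KL}(MP\|\Pi)\leq\Big(1-\frac1{6\Lambda\rho}\Big)D_{KL}(M\|\Pi)+\frac{\delta}{2\rho}.
\]
Consequently, $D_{KL}(P^t\|\Pi)\leq n\ln q\cdot e^{-t/(6\Lambda\rho)}+3\Lambda\delta$ for all $t\geq0$.
\end{theorem}
\begin{proof}
The first inequality combines Propositions \ref{prop:upper} and \ref{prop:loss}. Iterate it from the identity matrix, for which $D_{KL}(M\|\Pi)$ is the entropy of $\pi$ and so is at most $n\ln q$.
\end{proof}

\begin{remark}
The condition $\pi M=\pi$ is what makes the pinning $X_{<i}$ typical. A single row of $M$ may be concentrated on bad pinnings, but the $\pi$-average of the rows is not.
\end{remark}

\section{Applications to $k$-SAT}\label{sec:sat}

We construct a routing of $P_\beta$ for every sparse formula. The randomness of the formula is used only in Proposition \ref{prop:random}.

\subsection{Sparse formulas and their solutions}\label{sec:sparse}

\begin{proposition}[Random formulas are sparse]\label{prop:random}
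There is a universal $c_0>0$ such that, for $K\geq1$, $k\geq3$ and $r\leq c_0K^{-2}2^k/k^2$, the random formula is $K$-sparse with probability tending to one.
\end{proposition}
\begin{proof}
A set of $j\leq L$ clauses with no private variable covers at most $s=\lfloor kj/2\rfloor$ variables. Put $y=ekj/(2n)\leq e/k$. The probability that such a set exists is at most
\[
\binom mj\binom ns\Big(\frac sn\Big)^{kj}\leq\Big(\frac{ern}{j}\,y^{k/2}\Big)^j=\Big(\frac{e^2rk}2\,y^{k/2-1}\Big)^j .
\]
Since $\sup_k2^k(e/k)^{k/2-1}<\infty$, the last bracket is at most $1/2$ when $c_0$ is small. It tends to zero for each fixed $j$, so the sum over $j$ tends to zero.

For \eqref{eq:sparse}, we claim that for large $n$ and $j\leq2L$,
\begin{equation}\label{eq:first}
\E\sum_{T\text{ connected},\ |T|=j}\omega(T)\leq\frac n{k^2}\,\gamma^j,\qquad\gamma=8e^{13}rk^22^{-k}.
\end{equation}
Counting occurrences gives $\omega(T)\leq2^{kj-2|\vbl(T)|}$. In bounding the expectation of this quantity, we may fill the $k$ slots of each clause of $T$ independently and uniformly, at the cost of a factor $2$ per clause.

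A connected $T$ has a spanning tree, each edge of which identifies a slot of one clause with a slot of another. There are at most $\binom mjj^{j-2}k^{2(j-1)}$ choices of $T$, tree and slots. For each choice, the identifications hold with probability $n^{-(j-1)}$ and leave $1+(k-1)j$ free slots. Each free slot repeats an earlier variable with conditional probability at most $kj/n$. If there are $g$ repeats, then $2^{kj-2|\vbl(T)|}\leq2^{-(k-2)j}4^g$. Moreover
\[
\E4^g\leq(1+3kj/n)^{kj}\leq e^{12j}.
\]
Multiplying these bounds proves \eqref{eq:first}.

Let $\Sigma$ be the sum in \eqref{eq:sparse}, and take $c_0$ so small that $3K^2\gamma\leq1/4$. Then $\E\Sigma\leq L/3$. Terms of $\Sigma$ indexed by disjoint sets of clauses are independent. If connected sets $T,T'$ share a clause, their union is connected and $\omega(T)\omega(T')\leq\omega(T\cup T')$. A union of size $j$ arises from at most $3^j$ pairs. Hence $\operatorname{Var}\Sigma\leq L\sum_{j\geq1}(3K^2\gamma)^j\leq L/3$, and Chebyshev's inequality completes the proof.
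\end{proof}

From now on the formula is $K$-sparse with $K\geq2^9$. We use two constructions repeatedly.

\emph{Peeling.} A set $T$ of at most $L$ clauses can be ordered as $c_1,\dots,c_{|T|}$ so that $c_s$ contains a variable $v_s$ that occurs in no later clause. We fix one such choice for each $T$, and call $v_s$ the \emph{key} of $c_s$. The keys are distinct, so $T$ can be satisfied by setting its keys alone.

\emph{Growth.} Let $\vbl(T)\subseteq W\subseteq[n]$, and let one or two assignments be given. A clause outside $T$ is \emph{eligible} if it meets $W$ and, under one of the assignments, all its literals outside $W$ are false. To \emph{grow} $(T,W)$, we repeatedly add the first eligible clause to $T$ and its variables to $W$. Each added clause is \emph{labelled} by an assignment that made it eligible.

We say that $x$ \emph{shields} $(T,W)$ if every clause outside $T$ that meets $W$ has a literal outside $W$ that is true under $x$. This depends only on the values of $x$ outside $W$. The following facts are immediate.
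\begin{enumerate}[label=(G\arabic*)]
\item No clause is eligible if and only if each of the assignments shields $(T,W)$.
\item At every stage, a private variable of $T$ that is not in the initial $W$ is false under the label of its clause.
\item An eligible clause stays eligible until it is added. The final pair therefore does not depend on the order of the additions.
\end{enumerate}

\begin{proposition}[Number of solutions]\label{prop:count}
Let $S_j$ be the number of solutions of the first $j$ clauses. Then
\[
S_m\geq2^ne^{-L}\qquad\text{and}\qquad\sum_{j=1}^m\Big(\frac{S_{j-1}}{S_j}-1\Big)\leq L .
\]
In particular, $Z_\beta\geq 2^ne^{-L}$ and $\pi(x)\leq e^L2^{-n}$ for all $\beta$ and $x$.
\end{proposition}
\begin{proof}
Let $c$ be the $j$th clause, and let $x$ violate $c$ and satisfy the earlier clauses. Within the first $j$ clauses, grow $(\{c\},\vbl(c))$ under $x$, stopping early if $|T|$ reaches $L$. The resulting $T$ is connected, and all its private variables are false under $x$.

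A given $T$ of size $L$ arises from at most $2^n\omega(T)$ assignments. Now let $|T|<L$ and $W=\vbl(T)$. Let $O_T$ be the set of assignments outside $W$ that by themselves satisfy all of the first $j$ clauses not in $T$. By (G1), $T$ arises from at most $|O_T|2^{|W|}\omega(T)$ assignments. Setting the keys shows that $S_j\geq|O_T|2^{|W|-|T|}$. Therefore
\begin{equation}\label{eq:rec}
S_{j-1}\leq(1+\xi_j)S_j+2^n\zeta_j,
\end{equation}
where, with both sums over connected sets,
\[
\xi_j=\sum_{T\ni c,\ |T|<L}2^{|T|}\omega(T),\qquad\zeta_j=\sum_{T\ni c,\ |T|=L}\omega(T).
\]
By \eqref{eq:sparse}, $\sum_j\xi_j\leq L/2$ and $\sum_j\zeta_j\leq L^2K^{-L}\leq16^{-L}$. Iterating \eqref{eq:rec} from $S_0=2^n$ gives
\[
S_m\geq2^n(e^{-L/2}-16^{-L})\geq2^ne^{-L}.
\]
Dividing \eqref{eq:rec} by $S_j\geq S_m$ now gives $S_{j-1}/S_j-1\leq\xi_j+e^L\zeta_j$. The sum over $j$ is at most $\sum_T|T|e^{|T|}\omega(T)\leq L$.
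\end{proof}

Conditional marginals of $\pi$ can be degenerate. The next proposition shows that inside a shielded set this costs at most one bit per clause, whatever is pinned.

\begin{proposition}[Uniformity behind a shield]\label{prop:shield}
Let $\vbl(T)\subseteq W$ and $B\subseteq D\subseteq W$. Condition $X\sim\pi$ on values outside $D$ that shield $(T,W)$. Then $X_D$ has law proportional to $e^{-\beta H_T}$, where $H_T$ counts the violated clauses of $T$. Each value of $X_B$ has conditional probability at most $2^{|T|-|B|}$.
\end{proposition}
\begin{proof}
The status of a clause outside $T$ does not depend on $X_D$, which gives the first claim. Take an assignment of $D$ that minimizes $H_T$, and keep one true literal in each clause of $T$ that it satisfies. At least $|D|-|T|$ variables can then be changed freely without increasing $H_T$. So at least $2^{|D|-|T|}$ assignments have maximal probability, and none has probability above $2^{|T|-|D|}$. Sum over the values on $D\setminus B$.
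\end{proof}

\subsection{Exchanging a region between two samples}\label{sec:swap}

Fix $i\in[n]$. Let $X\sim\pi$ and, given $X$, let $Y\sim\pi(\,\cdot\mid X_{<i})$. Grow $(\emptyset,\{i\})$ under $X$ and $Y$ until no clause is eligible, and call the result $(T_i,W_i)$. Either $T_i$ is empty and $W_i=\{i\}$, or $T_i$ is connected and $i\in W_i=\vbl(T_i)$. Obtain $(X',Y')$ by exchanging the values of $X$ and $Y$ on $W_i$.

\begin{proposition}[The exchange forgets a coordinate]\label{prop:swap}
The pair $(X,X')$ forgets coordinate $i$.
\end{proposition}
\begin{proof}
Every clause of $T_i$ lies inside $W_i$. The additions made for $(X,Y)$ are therefore also legal for $(X',Y')$, with the labels exchanged. The values outside $W_i$ are unchanged, so $X'$ and $Y'$ shield $(T_i,W_i)$. By (G1) and (G3), the pair $(X',Y')$ produces the same $(T_i,W_i)$. Thus the exchange is an involution.

The exchange preserves $X_{<i}=Y_{<i}$. It also preserves $H(X)+H(Y)$: clauses in $T_i$ trade their status between the two samples, and all other clauses keep theirs. Hence it preserves the joint law $\pi(x)\pi(y)/\pi(x_{<i})$. It follows that $X'$ given $Y'$ has law $\pi(\,\cdot\mid Y'_{<i})$. Finally $Y'_{\leq i}=X_{\leq i}$, because $i\in W_i$.
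\end{proof}

\begin{proposition}[Large exchanges are rare]\label{prop:size}
For $0<\ell<L$, we have $\sum_i\Prob(|T_i|>\ell)\leq2n2^{-\ell}$.
\end{proposition}
\begin{proof}
Fix a connected $T$ with $i\in W=\vbl(T)$, and one of the $2^{|T|}$ labellings of its clauses by $X$ and $Y$. Let $B_Y$ consist of the private variables $w>i$ whose clause has label $Y$. Let $B_X=\Priv(T)\setminus(B_Y\cup\{i\})$. If the growth reaches $T$ with these labels, then (G2) and $X_{<i}=Y_{<i}$ give
\begin{equation}\label{eq:witness}
B_X\text{ is false under }X\quad\text{and}\quad B_Y\text{ is false under }Y.
\end{equation}
If the growth ends there, both samples also shield $(T,W)$. Apply Proposition \ref{prop:shield} first to $Y$ given $X$, with $D=\{w\in W:w\geq i\}$, and then to $X$, with $D=W$. Summing over the labellings,
\[
\Prob(T_i=T)\leq2^{|T|}\cdot2^{2|T|}\cdot2\omega(T)\leq16^{|T|}\omega(T).
\]

We use this bound when $|T|<L$. For $|T_i|\geq L$ we argue differently. Let $Z(x_{<i})$ be the sum of $e^{-\beta H}$ over the extensions of $x_{<i}$. By Proposition \ref{prop:count},
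\[
\Prob\big(Z(X_{<i})<2^{n-i+1}e^{-2L}\big)\leq2^ne^{-2L}/Z_\beta\leq e^{-L}.
\]
Outside this event, each pair $(x,y)$ has probability at most
\[
\frac1{Z_\beta Z(x_{<i})}\leq e^{3L}2^{-n}2^{-(n-i+1)}.
\]
This is $e^{3L}$ times its probability under the uniform law on pairs that agree before $i$. Under that law, \eqref{eq:witness} has probability at most $2\omega(T)$. Taking $T$ to be the first $L$ clauses added, we obtain
\[
\Prob(|T_i|\geq L)\leq e^{-L}+\sum_{|T|=L,\ i\in\vbl(T)}(4e^3)^L\omega(T).
\]

Now $4e^3<2^7$, and each $T$ occurs for at most $k|T|\leq k2^{|T|}$ values of $i$. Hence
\[
\sum_i\Prob(|T_i|>\ell)\leq ne^{-L}+k2^{-\ell}\sum_{1\leq|T|\leq L}2^{9|T|}\omega(T)\leq ne^{-L}+kL2^{-\ell},
\]
where the sums are over connected sets. The right side is at most $2n2^{-\ell}$.
\end{proof}

\subsection{Paths and their congestion}\label{sec:paths}

Fix an integer $b\geq2$ and put $\ell=L/b$. Suppose that $T=T_i$ has size at most $\ell$, and write $W=W_i$. The path $\Gamma_i$ from $x=X$ to $x'=X'$ has three stages, and steps that change nothing are omitted.
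\begin{enumerate}
\item For $s=1,\dots,|T|$, set the key $v_s$ so that it satisfies $c_s$.
\item Change the other variables of $W$ from $x$ to $x'$, in increasing order.
\item Follow in reverse the path that stage 1 would produce from $x'$.
\end{enumerate}

Clauses outside $T$ keep their status along the path, because $x$ shields $(T,W)$. In stage 1, the key $v_s$ occurs only in $c_s$ and in earlier clauses of $T$, and those are already satisfied by their own keys. So $H$ does not increase in stage 1. It is constant in stage 2, and stage 3 is symmetric to stage 1. Every state $z$ of the path therefore satisfies
\begin{equation}\label{eq:energy}
\pi(z)\geq\min\{\pi(x),\pi(x')\}.
\end{equation}
The path has length at most $|W|+|T|\leq k|T|+1$ and uses each directed edge at most once. Each of its states $z$ has a \emph{threshold} $\theta\in W\cup\{n+1\}$ such that, for $w\in W$ not a key,
\begin{equation}\label{eq:threshold}
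z_w=x'_w\ \text{ if }w<\theta,\qquad z_w=x_w\ \text{ if }w\geq\theta .
\end{equation}

To bound the flow through a step $z\to z^u$, we record what $z$ shows of the event \eqref{eq:witness}.

\begin{definition}[Patterns]
A \emph{pattern at $u$} consists of a set $T$ of at most $\ell$ clauses, a labelling of $T$ by $X$ and $Y$, and two indices $i\in W$ and $\theta\in W\cup\{n+1\}$, where $W=\{u\}\cup\vbl(T)$. The set $T$ is either empty, or connected with $u\in\vbl(T)$.

Let $w\in\Priv(T)$ be neither $i$ nor a key. We call $w$ \emph{shown} if $w<i$, or if its clause has label $X$ and $w\geq\theta$, or if its clause has label $Y$ and $w<\theta$. Otherwise $w$ is \emph{hidden}. For a pattern $\sigma$ with clause set $T_\sigma$, put
\[
\varphi_\sigma(z)=2^{-\#\{\text{hidden variables}\}}\,\one\{\text{all shown variables are false under }z\}.
\]
Finally, put
\[
\Psi(z,u)=\sum_{\sigma\text{ at }u}(k|T_\sigma|+1)\,4^{|T_\sigma|}\varphi_\sigma(z).
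\]
\end{definition}

\begin{proposition}[Flow through one step]\label{prop:flow}
For all $z$ and $u$,
\[
\sum_i\E\big[\one\{|T_i|\leq\ell\}\,|\Gamma_i|\,N_i(z,z^u)\big]\leq\min\{\pi(z),\pi(z^u)\}\,\Psi(z,u).
\]
\end{proposition}
\begin{proof}
A path that uses the step $z\to z^u$ gives a pattern $\sigma$ at $u$, where $\theta$ is a threshold of $z$. Fix $\sigma$ and let $D=\{w\in W:w\geq i\}$. Consider the pairs $(x,x')$ that can be the endpoints of such a path with this pattern.

We first bound the probability of one pair. Let $\nu$ be the law on assignments of $D$ proportional to $e^{-\beta H_T}$, with $W\setminus D$ set as in $x$. By Proposition \ref{prop:shield} applied to $Y$,
\[
\Prob(X=x,\ X'=x',\ T_i=T)\leq\pi(x)\nu(x'_D)=\pi(x')\nu(x_D).
\]
The equality holds because $x$ and $x'$ agree outside $D$ and shield $(T,W)$. Since $\nu\leq2^{|T|-|D|}$, \eqref{eq:energy} bounds this probability by $\min\{\pi(z),\pi(z^u)\}\,2^{|T|-|D|}$.

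Next we count the pairs. Recall that $X'=Y$ on $W$. By \eqref{eq:witness} and \eqref{eq:threshold}, there is no pair unless all shown variables are false under $z$. Outside $W$, both $x$ and $x'$ equal $z$. For $w\in W$, the number of choices of $(x_w,x'_w)$ is at most
\begin{itemize}
\item one if $w\notin D$ is not a key;
\item two if $w\in D$ is not a key, and only one if $w$ is hidden;
\item two if $w\notin D$ is a key, and four if $w\in D$ is a key.
\end{itemize}
So there are at most $2^{|T|+|D|}\varphi_\sigma(z)$ pairs. Multiply by the probability bound and by the length bound $k|T|+1$, and sum over $\sigma$.
\end{proof}

The function $\Psi$ can be large at some states. The next proposition shows that such states are rare, which is all that a routing requires.

\begin{proposition}[Moments of the congestion]\label{prop:moment}
If $K\geq2^{7b+5}$, then
\[
\sum_u\sum_z\pi(z)\Psi(z,u)^b\leq2k^{3b}n.
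\]
\end{proposition}
\begin{proof}
Fix $u$ and patterns $\sigma_1,\dots,\sigma_b$ at $u$. The union $T^0$ of their clause sets has size at most $b\ell=L$. Grow $(T^0,\{u\}\cup\vbl(T^0))$ under the single assignment $z$, stopping early if the size reaches $L$. Call the result $(T^*(z),W^*(z))$. The set $T^*(z)$ is empty, or it is connected and contains $u$ among its variables.

Fix a possible value $T^*$. Assign each clause of $T^0$ to one of the patterns that contain it, and consider $w\in\Priv(T^*)$. If the clause of $w$ is not in $T^0$, then by (G2) $w$ is false under $z$, unless $w=u$. If its clause is assigned to $\sigma_s$, then $w$ is private in $T_{\sigma_s}$. It is then shown or hidden in $\sigma_s$, unless it is the index $i$ of $\sigma_s$ or the key of its own clause. So there are at most two exceptions per clause.

Each $\varphi_\sigma$ is a product of factors at most one, one for each shown or hidden variable. Keep only the factors of the variables just described. We obtain a set $B\subseteq\Priv(T^*)$ and an integer $g\geq0$, neither depending on $z$, with $|B|+g\geq|\Priv(T^*)|-2|T^*|$ and
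\[
\one\{T^*(z)=T^*\}\prod_{s=1}^b\varphi_{\sigma_s}(z)\leq2^{-g}\,\one\{T^*(z)=T^*,\ B\text{ is false under }z\}.
\]
If $|T^*|<L$, then on the event on the right $z$ shields $(T^*,W^*)$. That event then has probability at most $2^{|T^*|-|B|}$, by Proposition \ref{prop:shield}. If $|T^*|=L$, it has probability at most $e^L2^{-|B|}$, by Proposition \ref{prop:count}. In both cases,
\[
\sum_z\pi(z)\one\{T^*(z)=T^*\}\prod_{s=1}^b\varphi_{\sigma_s}(z)\leq16^{|T^*|}\omega(T^*).
\]

Now let $|T^*|=j$. There are $3^j$ labelled subsets of $T^*$, and at most $kj+2\leq k2^j$ choices for each of $i$ and $\theta$. Hence
\[
\sum_{\sigma:\,T_\sigma\subseteq T^*}(k|T_\sigma|+1)4^{|T_\sigma|}\leq3^j(k2^j)^34^j\leq k^32^{7j}.
\]
Expand $\Psi^b$ and sum over $u$. The empty set occurs for $n$ values of $u$, and a non-empty $T^*$ for at most $k2^{|T^*|}$ values. By \eqref{eq:sparse}, the total is at most
\[
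k^{3b}\Big(n+k\sum_{1\leq|T^*|\leq L}2^{(7b+5)|T^*|}\omega(T^*)\Big)\leq k^{3b}(n+kL)\leq2k^{3b}n.\qedhere
\]
\end{proof}

\subsection{Mixing time, clusters and sampling}\label{sec:final}

\begin{theorem}\label{thm:sparse}
Let $\eta>0$, $b=\lfloor1/\eta\rfloor+2$ and $K=2^{7b+5}$. Let $k\geq3$ and $n\geq n_0(k,\eta)$. For every $K$-sparse formula, every $\beta\in[0,\infty]$ and every $\varepsilon\in[2^{-L/(2b)},1/2]$,
\[
\tbar(\varepsilon,P_\beta)\leq n\,(n/\varepsilon)^\eta .
\]
\end{theorem}
\begin{proof}
Put
\[
N=n/\varepsilon,\qquad\delta=\varepsilon/\ln^2N,\qquad R=(4k^{3b}n/\delta)^{1/(b-1)}.
\]
Use the pairs of Proposition \ref{prop:swap}. Let $E_i$ be the event that $|T_i|\leq\ell$ and that $\Gamma_i$ takes no step $z\to z^u$ with $\Psi(z,u)>R$. By Proposition \ref{prop:flow}, the congestion is at most $\rho=2nR$. By Propositions \ref{prop:size}, \ref{prop:flow} and \ref{prop:moment},
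\begin{align*}
\sum_i\Prob(E_i^c)&\leq2n2^{-\ell}+\sum_{u,z}\pi(z)\Psi(z,u)\one\{\Psi(z,u)>R\}\\
&\leq2n2^{-\ell}+2k^{3b}nR^{1-b}.
\end{align*}
The last term equals $\delta/2$. The first is at most $\delta/2$ for large $n$, since $\varepsilon\geq2^{-\ell/2}$ and $\ell\geq n/(bk^2)$. So we have a routing with defect $\delta$.

For large $n$ we have $\Lambda\leq2\ln N$ and $3\Lambda\delta<\varepsilon/2$. Theorem \ref{thm:general} then gives $D_{KL}(P_\beta^t\|\Pi)<\varepsilon$ at
\[
t=\lceil12\Lambda nR\ln(2N)\rceil=O_{k,b}\big(nN^{1/(b-1)}\ln^4N\big).
\]
Since $1/(b-1)<\eta$ and $N\geq n$, this is at most $nN^\eta$ for large $n$.
\end{proof}

A \emph{cluster} is a connected component of the set of solutions under single flips.

\begin{corollary}[One cluster]\label{cor:cluster}
In the setting of Theorem \ref{thm:sparse}, some cluster contains a fraction at least $1-2^{-L/(2b)}$ of the solutions.
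\end{corollary}
\begin{proof}
The chain $P_\infty$ never leaves its cluster. So for every $t$, the mutual information $D_{KL}(P_\infty^t\|\Pi)$ is at least the entropy of the cluster of a uniform solution. If the largest cluster has mass $p$, this entropy is at least $\ln(1/p)\geq1-p$. Take $\varepsilon=2^{-L/(2b)}$ in Theorem \ref{thm:sparse}.
\end{proof}

Although Theorem \ref{thm:sparse} assumes a typical start, such a start can be produced by adding the clauses one at a time.

\begin{corollary}[Sampling]\label{cor:sample}
Fix $\eta,\varepsilon>0$. Suppose that the formula has $m\leq rn$ clauses and is $K$-sparse, where $K$ is the constant of Theorem \ref{thm:sparse} for $\eta/3$. Then $O_{k,r,\eta,\varepsilon}(n^{2+\eta})$ Metropolis steps suffice to sample within total variation distance $\varepsilon$ of the uniform law on solutions.
\end{corollary}
\begin{proof}
Let $\pi_j$ be the uniform law on the solutions of the first $j$ clauses, and let $\varepsilon'=\varepsilon/(2(m+L))$. Every subformula is $K$-sparse. By Theorem \ref{thm:sparse} with accuracy $\varepsilon'^2$, there is $t=O(n^{1+\eta})$ such that the zero-temperature chain of each $\pi_j$ has $\mathrm{TV}(P^t,\Pi)\leq\varepsilon'$.

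Start from a uniform assignment. For $j=1,\dots,m$, as long as the current state violates the $j$th clause, run the chain of $\pi_{j-1}$ for $t$ steps. Stop with an arbitrary output if more than $2L/\varepsilon$ runs are needed in total.

Compare this with an ideal procedure that never stops early and replaces each run by a fresh sample from $\pi_{j-1}$. That procedure is rejection sampling, so its state after stage $j$ has law $\pi_j$. In stage $j$ it examines $S_{j-1}/S_j$ states on average, and it makes one run fewer than it examines. By Proposition \ref{prop:count} and Markov's inequality, it needs more than $2L/\varepsilon$ runs with probability at most $\varepsilon/2$.

Couple each real run optimally with the corresponding ideal sample. A run from $x$ fails to couple with probability $\|P^t(x,\cdot)-\pi_{j-1}\|_{\mathrm{TV}}$, whose $\pi_{j-1}$-mean is at most $\varepsilon'$. By Wald's identity, some run fails with probability at most $\varepsilon'\sum_jS_{j-1}/S_j\leq\varepsilon'(m+L)=\varepsilon/2$.
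\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $b$ and $K$ from Theorem \ref{thm:sparse} for $\eta/3$, and let $c=\min\{c_0K^{-2},\ln2/(2b)\}$. By Proposition \ref{prop:random}, with probability tending to one the formula is $K$-sparse, whatever its signs. Since $e^{-cn/k^2}\geq2^{-L/(2b)}$, the three claims follow from Theorem \ref{thm:sparse} and Corollaries \ref{cor:cluster} and \ref{cor:sample}.
\end{proof}

The following example shows that Theorem \ref{thm:main} cannot be obtained from a spectral gap or from a worst-case ergodicity coefficient.

\begin{example}[Fast on average, never mixing in the worst case]
Take $k$ so large that $c2^k/k^2\geq1$, and let $1\leq r\leq c2^k/k^2$. Since $m\geq n$, there is a minimal non-empty set $T$ of clauses with $|\vbl(T)|\leq|T|$. Minimality forces $|\vbl(T)|=|T|$, and Hall's theorem matches the clauses of $T$ bijectively to its variables.

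In each clause of $T$, make the matched variable positive and the others negative. Give every other clause at least one literal of each sign. Both constant assignments are then solutions. Starting from the all-ones assignment, no variable of $\vbl(T)$ can ever be flipped, because it is the only true literal of its matched clause.

So $P_\infty$ is reducible. Its spectral gap is zero, its worst-case mixing time is infinite, and the Kullback--Leibler ergodicity coefficient of every power $P_\infty^t$ equals one. Nevertheless, with probability tending to one, Theorem \ref{thm:main} gives $\tbar(1/2,P_\infty)=O(n^{1+\eta})$.
\end{example}

\begin{remark}[Sharpness and limitations]
The mixing bound is optimal up to the factor $n^\eta$. Indeed, $\pi$ has entropy at least $n\ln2-L\geq0.58n$ for large $n$, while $t\leq n/4$ steps reach at most $e^{0.57n}$ states. Hence $\tbar(1/2,P_\beta)>n/4$.

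The restriction on the density comes from the growth process. A variable lies in about $rk$ clauses, each of which is added with probability of order $2^{-k}$ and brings $k-1$ new variables. We do not settle the range between $c2^k/k^2$ and the shattering density. We also make no claim about $\pi$-weighted R\'enyi divergences of order greater than one, or about worst-case mixing when the signs are random.
\end{remark}

\end{document}
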